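# Horizon-Uniform Robustness of Model Predictive Control with Preview and Abstract Updates: A Criterion for Invertible Switched Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider model predictive controllers without terminal conditions or state constraints which receive a preview bounded by $\Delta$ and update a precomputed control. We ask how the radius of their practical stability region depends on the horizon $N$. For Lipschitz, cost controllable plants and uniformly Lipschitz updates it is $O(\sqrt N\Delta)$. Our main results concern stabilizable switched linear plants with finitely many distinct invertible modes, quadratic tracking costs, and a preview of both disturbance and reference. For every update that applies an optimal control when the prediction is exact, the radius is bounded in $N$ if and only if the joint spectral radius of the modes is below one. If it exceeds one and the update either keeps or reoptimizes the control, the radius has exact order $\sqrt N\Delta$. In that case, damping the $k$th preview entry by $(k+1)^{-\alpha}$ restores a uniform bound for $\alpha>1/2$ but not for $\alpha<1/2$. Examples treat the borderline case, singular modes and continuous controls.

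## 1. Introduction

Model predictive control (MPC) replaces an infinite horizon problem by a sequence of problems of finite length $N$. If the plant is controllable in terms of the stage cost, a sufficiently large $N$ yields a relaxed Lyapunov inequality, and hence stability without terminal conditions, see Grimm et al. (2005) and Grüne and Rantzer (2008). For switched linear plants, Zhang et al. (2009) obtained stabilizing feedbacks from long finite horizons whenever the plant is exponentially stabilizable.

Extending Pannek and Gerdts (2012), Pannek, Michael and Gerdts (2013) applied this approach to plants with a previewed parameter, such as the road ahead of a car. The control is computed in advance and corrected by an abstract update. This covers sensitivity updates (Zavala and Biegler, 2009), realtime iterations (Diehl et al., 2005) and hierarchical schemes (Bock et al., 2007). Their stability result refers to an implicitly defined minimal invariant set $\mathcal L$. It relies on a long horizon, while preview errors are measured in the maximum norm over that horizon. Every additional stage therefore admits additional error. This raises the question studied here: *does $\mathcal L$ stay small as the horizon grows?*

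Robustness of linear MPC with preview at a fixed horizon was shown by Baldivieso Monasterios and Trodden (2018). In nonlinear estimates the constants often grow with $N$, see, e.g., Köhler (2026). The closest horizon-uniform results are those of Lin et al. (2022), who need decaying perturbation bounds for the optimal control, and of Moldenhauer et al. (2026), who use cost controllability and a model error that vanishes at the origin. On the negative side, Grimm et al. (2004) showed that constraints can destroy robustness, and Li et al. (2022) computed adversarial forecasts for a given controller. We know of no published condition that is both necessary and sufficient for a horizon-uniform bound.

In this work we give such a condition for stabilizable switched linear plants with distinct invertible modes, quadratic tracking costs, and previewed disturbance and reference. Integer controls of this kind are the extension proposed by Pannek, Michael and Gerdts. Let $\rho$ be the joint spectral radius of the modes, and let $\Delta$ bound the parameter and its preview.

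- If $\rho<1$, the radius of $\mathcal L$ is $O(\Delta)$ for every update.
- If $\rho\ge1$, it tends to infinity with $N$. This holds even with an exact preview, for every update that applies an optimal control when the prediction is exact.
- If $\rho>1$ and the update keeps or reoptimizes the control, it has exact order $\sqrt N\Delta$. For irreducible modes, preview errors alone can hold the state at this distance forever.

Within this class, MPC is thus robust uniformly in the horizon only if the plant is already stable under arbitrary switching. The proofs plant a random trajectory in the preview, which the controller can track cheaply only after making prescribed first moves. The underlying counting argument is in the spirit of random coding (Shannon, 1948) and of data rate theorems (Nair and Evans, 2004).

Section 2 introduces the algorithm and the updates. Section 3 gives the general upper bound, and Section 4 proves the criterion and the growth rate. Examples follow in Section 5 and open questions in Section 6.

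## 2. Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the norm of the parameter space. Sequences carry the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and finite parameter sequences are extended by zeros. The letter $C$ denotes constants that may change from line to line but never depend on $N$ or $\Delta$.

Consider the model
$$x_{k+1}=f(x_k,u_k,p_k)$$
with state $x_k\in\mathbb R^\nu$, control $u_k$ in a set $U$, and parameter $p_k$ in a normed space. For a stage cost $\ell\ge0$ and $N\in\mathbb N\cup\{\infty\}$ let
$$J_N(x,u,p)=\sum_{k=0}^{N-1}\ell(x_k,u_k,p_k),\quad x_0=x,\qquad V_N(x,p)=\inf_uJ_N(x,u,p).$$
The set of first elements of minimizers is denoted by $\mathcal M_N(x,p)$.

**Assumption 1.** Minimizers exist for finite $N$. There are $L,\gamma\ge1$ such that $f(\cdot,u,\cdot)$ and $\sqrt{\ell(\cdot,u,\cdot)}$ are $L$-Lipschitz for every $u\in U$, and
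$$\ell(x,u,0)\ge|x|^2,\qquad V_\infty(x,0)\le\gamma|x|^2\qquad\text{for all }x,u.$$

The plant has state $\bar x(n)$ and is driven by a true parameter $w(n)$. At time $n$ a sensor reports a preview $\bar p^n=(\bar p^n_0,\dots,\bar p^n_N)$. We admit all signals with
$$|w(n)|\le\Delta,\qquad\|\bar p^n\|_\infty\le\Delta,\tag{1}$$
where $\Delta>0$. The preview is *exact* if $\bar p^n_k=w(n+k)$ for all $n$ and $k$.

We use the two stage scheme of Pannek, Michael and Gerdts (2013), with the preview shifted by one step in the prediction.

**Algorithm 1.** Set $x(0)=\bar x(0)$ and $p^0=\bar p^0$, and compute $\mu(0)\in\mathcal M_N(x(0),p^0)$. For $n=0,1,\dots$:

1. Measure $\bar x(n)$ and $\bar p^n$.
2. Update $\mu(n)$ to $\bar\mu(n)\in U$ and apply it, so that $\bar x(n+1)=f(\bar x(n),\bar\mu(n),w(n))$.
3. Predict $x(n+1)=f(\bar x(n),\bar\mu(n),\bar p^n_0)$ and $p^{n+1}=(\bar p^n_1,\dots,\bar p^n_N)$.
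4. Compute $\mu(n+1)\in\mathcal M_N(x(n+1),p^{n+1})$.

The update and the choice among minimizers may be any deterministic causal rules, and they may depend on $N$.

**Definition 2.** Let $\mathcal S(n)=\{\mu(n)\}\cup\mathcal M_N(\bar x(n),\bar p^n)$. An update is called

- *consistent* if $\bar\mu(n)\in\mathcal M_N(\bar x(n),\bar p^n)$ whenever the predicted and the measured problem coincide;
- *Lipschitz with constant $L_u$* if for each $n$ some $u\in\mathcal S(n)$ satisfies $|f(\bar x(n),\bar\mu(n),0)-f(\bar x(n),u,0)|\le L_u\Delta$;
- *keep-or-reoptimize* if $\bar\mu(n)\in\mathcal S(n)$ for each $n$.

Sensitivity and Newton type corrections of an exact solution vanish when the data are unchanged, so they are consistent. They are Lipschitz if $f$ is Lipschitz in $u$ and the control estimates in Section 4 of Pannek, Michael and Gerdts (2013) hold. Keep-or-reoptimize updates include no update, full reoptimization and any event triggered mixture of the two. They are consistent, and Lipschitz with $L_u=0$.

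**Definition 3.** The set $\mathcal L_N$ consists of all states $\bar x(n)$ that Algorithm 1 produces from $\bar x(0)=0$ under (1). Its radius is $R_N=\sup\{|x|:x\in\mathcal L_N\}$.

Every set that contains the origin and is forward invariant under all admitted signals contains $\mathcal L_N$. It is therefore the counterpart of the minimal set $\mathcal L$.

Last, the *joint spectral radius* of a finite family of matrices $A_u$ is
$$\rho=\lim_{k\to\infty}\max_{u_1,\dots,u_k}|A_{u_k}\cdots A_{u_1}|^{1/k}.$$
A subspace is *invariant* if every $A_u$ maps it into itself. The family is *irreducible* if only $\{0\}$ and $\mathbb R^\nu$ are invariant. We use the following facts, see Rota and Strang (1960), Berger and Wang (1992) and Jungers (2009).

**Theorem 4.**
(i) The number $\rho$ is the infimum, over all vector norms, of the largest induced norm of the $A_u$. For each $k$, some product of $k$ factors has norm at least $\rho^k$.

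(ii) Given an invariant subspace, $\rho$ is the larger of the joint spectral radii on the subspace and on the quotient.

(iii) If $\rho>1$, some product has an eigenvalue of modulus greater than one.

## 3. Stability and Horizon Length

We first compare costs for different data with constants that do not depend on the horizon. The proof cuts a trajectory at a cheap stage, as in Grimm et al. (2005). Moldenhauer et al. (2026) used such a truncation to obtain horizon-uniform continuity in the state.

**Proposition 5.** Suppose Assumption 1 holds and let $\eta>0$. There are $M$ and $C$, depending only on $\eta,L,\gamma$, with the following property. For $M<N\le\infty$, all states $x,y$, all parameter sequences $p,q$ and every control sequence $u$, there is $u'$ with $u'_0=u_0$ and
$$J_\infty(y,u',q)\le(1+\eta)J_N(x,u,p)+C\big(|x-y|^2+\|p\|_2^2+\|q\|_2^2\big).$$

**Proof:** We may assume that the right hand side is finite. Let $J=J_N(x,u,p)$ and take any $M<N$. Some $t\in\{1,\dots,M\}$ satisfies $\ell(x_t,u_t,p_t)\le J/M$, and hence $|x_t|\le\sqrt{J/M}+L|p_t|$. Apply $u_0,\dots,u_{t-1}$ to the data $(y,q)$. Lipschitz continuity over at most $M$ steps gives
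$$\sqrt{J_t(y,u,q)}\le\sqrt J+C_M\delta,\qquad|y_t|\le\sqrt{J/M}+C_M\delta,\tag{2}$$
where $\delta=|x-y|+\|p\|_2+(\sum_{k<t}|q_k|^2)^{1/2}$.

First use (2) with $x=y$, $p=0$, $M=\lceil4\gamma\rceil$ and a minimizer for the horizon $M+1$. We obtain a block of $t$ controls with
$$J_t(y,u,q)\le2\gamma|y|^2+C\sum_{k<t}|q_k|^2,\qquad|y_t|^2\le\tfrac12|y|^2+C\sum_{k<t}|q_k|^2.$$
Concatenating such blocks and summing gives, for any $(y,q)$, a control with infinite horizon cost at most $\Gamma(|y|^2+\|q\|_2^2)$. Here $\Gamma$ depends only on $L$ and $\gamma$.

In the general case choose $M\ge4\Gamma/\eta$. Let $u'$ follow $u$ for $t$ steps and then use the control just constructed. By (2), its cost is at most
$$(\sqrt J+C_M\delta)^2+\Gamma\big(2J/M+2C_M^2\delta^2+\|q\|_2^2\big).$$
Young's inequality completes the proof. ∎

**Theorem 6.** Suppose Assumption 1 holds. There are $N_0$, $C$ and $\sigma\in(0,1)$, depending only on $L$ and $\gamma$, such that for $N\ge N_0$ and every Lipschitz update
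$$|\bar x(n)|\le C\sigma^n|\bar x(0)|+C\Theta,\qquad\Theta=(1+L_u)\Delta+\sup_j\|\bar p^j\|_2 .$$
In particular, $R_N\le C(L_u+\sqrt N)\Delta$.

**Proof:** Let $W=V_\infty(\cdot,0)$, so that $|x|^2\le W(x)\le\gamma|x|^2$. Fix $n$, write $\bar x=\bar x(n)$ and take $u\in\mathcal S(n)$ as in Definition 2. Then $u\in\mathcal M_N(y,q)$ for data with $|y-\bar x|\le2L\Delta$ and $\|q\|_2\le\Theta$. Moreover, $|\bar x(n+1)-f(\bar x,u,0)|\le(L+L_u)\Delta$. Three applications of Proposition 5 give
$$\begin{aligned}
V_N(y,q)&\le(1+\eta)W(\bar x)+C\Theta^2,\\
|\bar x|^2+W(f(\bar x,u,0))&\le(1+\eta)V_N(y,q)+C\Theta^2,\\
W(\bar x(n+1))&\le(1+\eta)W(f(\bar x,u,0))+C\Theta^2 .
\end{aligned}$$
Choose $\eta$ with $(1+\eta)^3\le1+1/(2\gamma)$. Then
$$W(\bar x(n+1))\le\Big(1-\frac1{2\gamma}\Big)W(\bar x(n))+C\Theta^2,$$
and iteration proves the assertion. ∎

**Remark 7.** A keep-or-reoptimize controller that replaces every preview by zero satisfies $R_N\le C\Delta$ for all $N\ge N_0$. The growth found below is therefore caused by using the preview.

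## 4. Switched Linear Plants

We now show that the growth permitted by Theorem 6 occurs for a whole class of plants. The following is assumed throughout this section.

**Assumption 8.** We have $U=\{1,\dots,m\}$, $p=(d,r)\in\mathbb R^\nu\times\mathbb R^\nu$ with $|p|=\max\{|d|,|r|\}$, and
$$f(x,u,p)=A_ux+d,\qquad\ell(x,u,p)=(x-r)^\top Q_u(x-r).$$
The matrices $A_u$ are distinct and invertible, and $I\preceq Q_u\preceq\chi I$. The plant is exponentially stabilizable: there are $C$ and $\sigma<1$ such that, for $d=0$, every $x_0$ admits a switching sequence with $|x_k|\le C\sigma^k|x_0|$.

Assumption 1 then holds. Invertibility is automatic if the modes are sampled linear differential equations.

Fix $a\ge2$ with $|A_u|,|A_u^{-1}|\le a$ for all $u$. Minimizers do not change when $x$ and $p$ are multiplied by the same positive number, and the classes in Definition 2 are preserved by this scaling. In the proofs we may therefore take
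$$\Delta=1+(1+a)\sqrt\nu .$$

### 4.1 Planted Previews

A *route* consists of a switching sequence $v$, states $\zeta_k$ and a time $t\ge1$ such that
$$|\zeta_{k+1}-A_{v_k}\zeta_k|\le1\ \text{ for all }k,\qquad\zeta_k=0\ \text{ for }k\ge t.$$
Any initial piece $\zeta_0,\dots,\zeta_s$ obeying the first condition can be completed to a route. To do so, follow a stabilizing sequence from $\zeta_s$, and replace the first subsequent state of norm at most one by zero. Then
$$\sum_{k\ge s}|\zeta_k|^2\le C|\zeta_s|^2,\qquad s<t\le s+C\log(2+|\zeta_s|),\tag{3}$$
and the controls $v_k$ with $k\ge t$ remain free. We write $\Phi(k,j)=A_{v_{k-1}}\cdots A_{v_j}$, with $\Phi(j,j)=I$.

Let $\mathcal C=[-1,1]^\nu$. Given $\xi_0=0$ and $\xi_1,\xi_2,\dots\in\mathcal C$, the *planted sequence* $p_k=(d_k,r_k)$ is defined by
$$z_k=\zeta_k+\xi_k,\qquad d_k=z_{k+1}-A_{v_k}z_k,\qquad r_k=\xi_k .$$
It satisfies $\|p\|_\infty\le\Delta$, and the control $v$ produces the trajectory $z$.

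Let $x$ be the trajectory of any control $u$ from $x_0=\zeta_0$ under $p$. Put $e_k=x_k-z_k$ and $D_k=A_{u_k}-A_{v_k}$. Then
$$e_{k+1}=A_{u_k}e_k+D_kz_k=A_{v_k}e_k+D_kx_k,\qquad e_T=\sum_{k<T}\Phi(T,k+1)D_kx_k,\tag{4}$$
$$|\zeta_k+e_k|^2\le\ell(x_k,u_k,p_k)\le\chi|\zeta_k+e_k|^2.\tag{5}$$
Two observations will be used repeatedly.

**(V)** For fixed $u$, the map $(\xi_1,\dots,\xi_T)\mapsto(x_1,\dots,x_T)$ is affine and preserves volume. Indeed, $x_k=\xi_k+\zeta_k+e_k$, and $e_k$ depends only on $\xi_1,\dots,\xi_{k-1}$.

**(S)** Let $N>t$ and $V(n)=V_N(x_n,(p_{n+k})_k)$. If $e_n=0$, then $V(n)\le\chi\|\zeta\|_2^2$. If $u_n$ is the first element of a minimizer for $V(n)$, then $V(n+1)\le C_0V(n)$ with $C_0=1+\chi(1+a^2)$.

The first part of (S) follows by using the control $v$. For the second, take the minimizer, whose error at time $T=n+N-1\ge t$ satisfies $|e_T|^2\le V(n)$. Drop its first control, replace its last by $v_T$, and append $v_{T+1}$. The last two stages then cost at most $\chi(1+a^2)|e_T|^2$.

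Some errors may be impossible to amplify by switching, so we factor them out. Suppose $\rho\ge1$. Among the proper invariant subspaces whose quotient has joint spectral radius $\rho$, let $E$ have maximal dimension. Put $\langle x\rangle=\operatorname{dist}(x,E)$. Invertibility gives $A_uE=E$, and hence
$$a^{-1}\langle x\rangle\le\langle A_ux\rangle\le a\langle x\rangle .$$
For irreducible families, $E=\{0\}$. Let $\mathcal B$ be the finite set of those columns of the differences $A_u-A_{u'}$ that do not lie in $E$.

**Proposition 9.** Let $\rho\ge1$.

(i) Over all routes with $\zeta_0=0$, the values $\langle\zeta_s\rangle$ are unbounded.

(ii) If $b\notin E$, then $\sup_v\sum_k\langle\Phi(k,0)b\rangle^2=\infty$.

If $\rho>1$, the following hold as well.

(iii) There is $\tau$ such that for every $b$ some product $\Pi$ of at most $\tau$ factors satisfies $\langle\Pi b\rangle\ge2\langle b\rangle$.

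(iv) For each $K$ there is $\lambda_K>0$ such that, for all $b_1,\dots,b_K$ and $M\in\mathbb N$, some $v$ satisfies
$$\max_{0\le T\le M}\langle\Phi(T,0)b_i\rangle\ge2^{\lambda_KM-1}\langle b_i\rangle\qquad(i=1,\dots,K).$$

**Proof:** Let $Y=\mathbb R^\nu/E$, normed by $\langle\cdot\rangle$. By Theorem 4(ii) and maximality of $E$, every nonzero invariant subspace of $Y$ has joint spectral radius $\rho$.

(i) Otherwise the closed convex hull $Z\subset Y$ of these states is compact and symmetric. It contains the unit ball $B$ and satisfies $A_uZ+B\subset Z$. For small $\eta>0$ we have $\eta A_uZ\subset B$, so $(1+\eta)A_uZ\subset Z$. The norm with unit ball $Z$ then gives $\rho<1$, a contradiction.

(ii) Denote the supremum by $H(b)^2$. The elements of $Y$ with $H(b)<\infty$ form an invariant subspace. On it, $H$ is a norm with $H(A_ub)^2\le H(b)^2-\langle b\rangle^2$. Its joint spectral radius is thus below one, so the subspace is trivial.

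(iii) The elements of $Y$ with bounded orbit under all products form an invariant subspace of joint spectral radius at most one. This subspace is trivial as well. Hence every unit vector of $Y$ is stretched by more than two by some product. Compactness of the unit sphere yields $\tau$.

(iv) Fix an integer $h\ge0$ and treat the vectors one after another. If $T$ steps have been used, the next vector has shrunk by a factor of at most $a^T$. Then $h+\lceil\log_2a\rceil T$ applications of (iii) bring it to at least $2^h$ times its initial size. By induction, all $K$ vectors are treated within $C_Kh$ steps. Take $h=\lfloor M/C_K\rfloor$. ∎

### 4.2 The Criterion

**Theorem 10.** Suppose Assumption 8 holds.

(i) If $\rho<1$, then $R_N\le C\Delta$ for all $N$ and all updates.

(ii) If $\rho\ge1$, then for every $R$ there is $N_0$ such that $R_N\ge R\Delta$ for all $N\ge N_0$ and all consistent updates. This remains true if only exact previews are admitted.

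**Proof:** (i) By Theorem 4(i), all modes are contractions in a common norm. The bound therefore holds for every switching sequence.

(ii) By Proposition 9(i) there is a route with $\zeta_0=0$ and $\langle\zeta_s\rangle\ge R\Delta+\sqrt\nu$ for some $s<t$. The finitely many vectors $\Phi(t,j+1)b$ with $j<s$ and $b\in\mathcal B$ lie outside $E$, and so do their images under all products. We apply Proposition 9(ii) to them cyclically, each time adding at least one to the respective sum of squares. This defines $v_k$ for $k\ge t$ such that
$$\sum_{k>j}|\Phi(k,j+1)b|^2=\infty\qquad(j<s,\ b\in\mathcal B).\tag{6}$$
Choose a closed ball of positive radius in $\mathcal C$ that misses the kernels of all $A_u-A_{u'}$ with $u\ne u'$. Draw $\xi_1,\xi_2,\dots$ independently and uniformly from this ball. We claim that almost surely
$$\text{every control }u\text{ with }\|e\|_2<\infty\text{ satisfies }e_s\in E.\tag{7}$$

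If $\|e\|_2<\infty$, then (4) gives $D_k\xi_k\to0$, so $u_k=v_k$ for all large $k$. There are only countably many controls that eventually agree with $v$. It thus suffices to consider one of them, say with $u_k=v_k$ for $k\ge T\ge t$. For this control, $\|e\|_2<\infty$ means that $e_T$ lies in the subspace
$$F=\Big\{y:\sum_{k\ge T}|\Phi(k,T)y|^2<\infty\Big\}.$$
Suppose some $D_j$ with $1\le j<s$ has a column $b\in\mathcal B$. By (6), $\Phi(T,j+1)b\notin F$. By (4), the condition $e_T\in F$ then confines $(x_1,\dots,x_T)$ to a proper subspace. By (V), this event has probability zero. If there is no such column, all these $D_j$ map into $E$. Since $x_0=0$, (4) then gives $e_s\in E$. This proves (7), and we fix a realization for which it holds.

Take the planted sequence as the true parameter, with exact preview. The predicted and measured problems always coincide, so a consistent update applies an optimal control at every step. Let $u^N$ consist of the first $s$ closed loop controls, followed by a minimizer at time $s$. For $N>t$, (S) bounds its cost by
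$$\sum_{n=0}^sV(n)\le(s+1)C_0^s\chi\|\zeta\|_2^2 .$$
By (5), $\sum_{k<N}|e_k|^2$ is bounded independently of $N$ and of the update.

Suppose that for infinitely many $N$ some consistent update gives $e_s\notin E$. Since $U$ is finite, a subsequence of the corresponding $u^N$ converges entrywise. Its limit has $\|e\|_2<\infty$ and $e_s\notin E$, contradicting (7). Hence $e_s\in E$ for all large $N$, and $|\bar x(s)|\ge\langle z_s\rangle\ge R\Delta$. ∎

### 4.3 The Growth Rate

For $\rho>1$ we need a quantitative version of (7). A single wrong switch must cost a fixed amount per stage on average, however the controller uses its exponentially many later options.

**Proposition 11.** For every $\lambda>0$ there are $\varepsilon\in(0,1]$ and $N_0$ with the following property. For $N\ge N_0$ and every route there is $\xi$ such that each control $u$ with
$$\sum_{k=0}^N|e_k|^2\le\varepsilon N\tag{8}$$
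satisfies
$$|\Phi(T,j+1)D_j|\le2^{\lambda N}\qquad(1\le j<T\le N).\tag{9}$$

**Proof:** Only $u\in U^N$ and $\xi_1,\dots,\xi_{N-1}$ matter, and we set $\xi_k=0$ for $k\ge N$. Condition (9) does not involve $\xi$. Fix a control $u$ that violates it at some pair $(j,T)$. Let $\Omega_u\subset\mathcal C^{N-1}$ be the set of those $\xi$ for which (8) holds. By (V), we may compute its volume in the variables $x_1,\dots,x_{N-1}$.

For $\beta>0$ define
$$g_k(y)=\exp\big(-\beta\operatorname{dist}(y-\zeta_k,\mathcal C)^2-\beta|D_ky|^2\big).$$
We have $\operatorname{dist}(x_k-\zeta_k,\mathcal C)\le|e_k|$ and $D_kx_k=e_{k+1}-A_{v_k}e_k$. With $a'=1+(1+a)^2$, conditions (8) and (4) therefore imply
$$\prod_{k=1}^{N-1}g_k(x_k)\ge\exp(-a'\beta\varepsilon N),\qquad\Big|\sum_{k<T}\Phi(T,k+1)D_kx_k\Big|\le\sqrt N.\tag{10}$$
Thus $\operatorname{vol}\Omega_u$ is at most $\exp(a'\beta\varepsilon N)$ times the integral of $\prod_kg_k(x_k)$ over the set given by the second inequality in (10).

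Choose $\kappa>0$ such that every $A_u-A_{u'}$ with $u\ne u'$ has a column of norm at least $\kappa$. Put
$$\omega=\int_{\mathbb R}\exp\big(-\beta\operatorname{dist}(y,[-1,1])^2\big)\,dy=2+\sqrt{\pi/\beta},\qquad\theta=\kappa^{-1}\sqrt{\pi/\beta}.$$

We integrate over $x_j$ first. Some column of $\Phi(T,j+1)D_j$ has norm at least $2^{\lambda N}/\sqrt\nu$. With all other variables fixed, (10) confines the corresponding coordinate of $x_j$ to an interval of length at most $2\sqrt{\nu N}\,2^{-\lambda N}$. The other coordinates of $x_j$ contribute at most $\omega^{\nu-1}$.

For $k\ne j$ we have $\int g_k\le\omega^\nu$. If $u_k\ne v_k$, we integrate the factor $\exp(-\beta|D_ky|^2)$ along a coordinate whose column has norm at least $\kappa$. This gives $\int g_k\le\theta\omega^{\nu-1}$.

Let $\#u$ be the number of $k\in\{1,\dots,N-1\}$ with $u_k\ne v_k$, and note that $j$ is one of them. Altogether,
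$$\operatorname{vol}\Omega_u\le2\sqrt{\nu N}\,2^{-\lambda N}\exp(a'\beta\varepsilon N)\,\omega^{\nu(N-1)}\,\theta^{\#u-1}.$$
Since $\sum_{u\in U^N}\theta^{\#u}\le m(1+m\theta)^N$, the sets $\Omega_u$ together cover at most the fraction
$$\frac{2m\sqrt{\nu N}}{\theta}\Big[2^{-\lambda}\exp(a'\beta\varepsilon)\,(\omega/2)^\nu\,(1+m\theta)\Big]^N$$
of $\mathcal C^{N-1}$. As $\beta\to\infty$ we have $\omega\to2$ and $\theta\to0$. Choose $\beta$ large and then $\varepsilon$ small, so that the bracket is below one. For large $N$, some $\xi$ then lies in none of the sets $\Omega_u$. ∎

As a consequence, one preview can dictate both the reoptimized control and the next precomputed control, up to their effect in $E$ and a small error.

**Proposition 12.** Let $\rho>1$. There are $c>0$ and $N_0$ such that for $N\ge N_0$, $|x|\le c\sqrt N$ and $v_0,v_1\in U$ there is $p=(p_0,\dots,p_N)$ with $\|p\|_\infty\le\Delta$ and the following property. If
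$$u_0\in\{v_0\}\cup\mathcal M_N(x,p),\qquad u_1\in\mathcal M_N\big(f(x,u_0,p_0),(p_1,\dots,p_N)\big),$$
then $\langle(A_{u_0}-A_{v_0})x\rangle\le1/N$, and $A_{u_1}-A_{v_1}$ maps into $E$.

**Proof:** Let $c\le1$. Complete $\zeta_0=x$, $\zeta_1=A_{v_0}x$, $\zeta_2=A_{v_1}\zeta_1$ to a route. By (3), $\|\zeta\|_2\le C|x|$ and $t\le C\log N$.

Consider the $K=m+\#\mathcal B$ pairs $(j,b)$ given by
$$j=0,\ \ b=(A_u-A_{v_0})x\ \ (u\in U),\qquad\text{and}\qquad j=1,\ \ b\in\mathcal B.$$
Choose $v_t,\dots,v_{N-1}$ by applying Proposition 9(iv) to the vectors $\Phi(t,j+1)b$, with $M=N-t$. Put $\lambda=\lambda_K/3$. For large $N$, every pair has a time $T\in[t,N]$ with
$$|\Phi(T,j+1)b|\ge2^{\lambda_K(N-t)-1}a^{-t}\langle b\rangle\ge2^{2\lambda N}\langle b\rangle.\tag{11}$$
Take $\varepsilon$ and $\xi$ from Proposition 11 for this $\lambda$, and let $p$ be the planted sequence.

Let $u$ consist of $u_0$, followed by a minimizer of the shifted problem that starts with $u_1$. For either kind of $u_0$, (S) gives $V(1)\le C_0\chi\|\zeta\|_2^2$. By (5), $\sum_{k\le N}|e_k|^2\le C|x|^2$. So (8) holds if $c$ is small, and (9) follows.

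If $D_1$ had a column $b\in\mathcal B$, then (9) and (11) would give $\langle b\rangle\le2^{-\lambda N}$. This is false for large $N$ because $\mathcal B$ is finite. Hence $D_1$ maps into $E$.

Last, let $b=D_0x$. Since $|x_k|\le C\sqrt N$ for $k\le N$, we obtain from (4), (9) and (11) that
$$2^{2\lambda N}\langle b\rangle\le|e_T|+\sum_{k=1}^{T-1}2^{\lambda N}|x_k|\le CN^{3/2}2^{\lambda N}.$$
Thus $\langle b\rangle\le1/N$ for large $N$. ∎

**Theorem 13.** Suppose Assumption 8 holds and $\rho>1$. There are $c,C>0$ and $N_0$, depending only on the matrices $A_u$ and $Q_u$, such that the following hold for $N\ge N_0$.

(i) Every keep-or-reoptimize update satisfies
$$c\sqrt N\Delta\le R_N\le C\sqrt N\Delta .$$

(ii) Let the family also be irreducible. Then for every such update there are signals satisfying (1), with $w(n)=0$ for $n\ge1$, for which the closed loop from the origin obeys $|\bar x(n)|\ge c\sqrt N\Delta$ for all $n\ge C\log N$.

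(iii) If all differences $A_u-A_{u'}$ with $u\ne u'$ are invertible, the lower bound in (i) holds for every consistent update, even with exact previews.

**Proof:** (i) The upper bound follows from Theorem 6. For the lower bound take $\bar p^0=0$ and $w(0)=(d,0)$ with $|d|=\langle d\rangle=1$. Let $w(n)=0$ afterwards, so that $\bar x(1)=d$. With $c$ from Proposition 12, put
$$s_0=\tau\lceil\log_2(3a)\rceil,\qquad R_*=c\,a^{-s_0}\sqrt N .$$

We describe a *round*, which starts at a time $n\ge1$ with $1\le\langle\bar x(n)\rangle\le|\bar x(n)|\le R_*$. The control $v_0=\mu(n)$ is fixed before $\bar p^n$ is measured. By Proposition 9(iii) there are $v_1,\dots,v_s$ with $s\le s_0$ and
$$\langle A_{v_s}\cdots A_{v_0}\bar x(n)\rangle\ge3\langle\bar x(n)\rangle .$$
Let $v_{s+1}$ be arbitrary. For $i=0,\dots,s$ we have $|\bar x(n+i)|\le c\sqrt N$. Let $\bar p^{n+i}$ be the preview of Proposition 12 for this state and the pair $(\mu(n+i),v_{i+1})$.

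The proposition applies with $u_0=\bar\mu(n+i)$ and $u_1=\mu(n+i+1)$. Hence each $A_{\mu(n+i)}-A_{v_i}$ maps into $E$, and
$$\langle\bar x(n+i+1)-A_{v_i}\bar x(n+i)\rangle\le1/N .$$
For large $N$ the round therefore ends with
$$\langle\bar x(n+s+1)\rangle\ge3\langle\bar x(n)\rangle-(s_0+1)a^{s_0}/N\ge2\langle\bar x(n)\rangle .$$
After $O(\log N)$ consecutive rounds, one ends with $|\bar x|>R_*$. This proves (i).

(ii) Now $\langle\cdot\rangle=|\cdot|$. Whenever a round ends with $|\bar x|>R_*$, report zero previews until $|\bar x|\le R_*$, and then resume the rounds. One step reduces the norm by a factor of at most $a$. All later rounds thus start with $|\bar x|\ge R_*/a\ge1$, and the norm never again falls below $a^{-s_0-2}R_*$.

(iii) By Theorem 4(iii), some product has an eigenvalue of modulus above one. Let $\zeta_0=0$ and let $\zeta_1$ be a unit vector in an associated real invariant line or plane. Apply the factors of this product periodically until the first time $s$ with $|\zeta_s|\ge c\sqrt N$, where $c\le1$ is chosen below. Up to time $s$, the norms are comparable to an increasing geometric sequence. By (3), the completed route has $\|\zeta\|_2^2\le Cc^2N$ and $t\le C\log N$ for large $N$.

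By Theorem 4(i), we can choose $v_t,\dots,v_{N-1}$ with $|\Phi(N,t)|\ge\rho^{N-t}$. Take $\xi$ from Proposition 11 with $\lambda=\frac12\log_2\rho$. Use the planted sequence as the true parameter, with exact preview. Then $\bar x(1)=z_1$.

Suppose $\bar x(n)=z_n$ for some $1\le n<s$. Let $u$ consist of $v_0,\dots,v_{n-1}$, followed by a minimizer that starts with $\bar\mu(n)$. By (S) and (5), it satisfies (8) if $c$ is small. If $\bar\mu(n)\ne v_n$, then $D_n$ is invertible and
$$|\Phi(N,n+1)D_n|\ge\rho^{N-t}a^{-t}/|D_n^{-1}|>2^{\lambda N}$$
for large $N$, contradicting (9). By induction $\bar x(s)=z_s$, and $|z_s|\ge c\sqrt N-\sqrt\nu$. ∎

The matching bounds show how strongly distant preview entries must be damped.

**Conclusion 14.** Suppose Assumption 8 holds, $\rho>1$, and the update is keep-or-reoptimize. Let the $k$th entry of every measured preview be multiplied by $(k+1)^{-\alpha}$ before it is used. Then for large $N$ we have $R_N\le C\Delta$ if $\alpha>1/2$, whereas $R_N$ has exact order $N^{1/2-\alpha}\Delta$ if $0\le\alpha<1/2$.

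**Proof:** The damped previews satisfy $\|\bar p^n\|_2^2\le\Delta^2\sum_{k=0}^N(k+1)^{-2\alpha}$, so Theorem 6 gives the upper bounds. Every sequence bounded by $(N+1)^{-\alpha}\Delta$ occurs as a damped preview. Theorem 13(i), applied with this bound in place of $\Delta$, gives the lower bound. ∎

## 5. Examples

**The quarter car.** Consider the suspension model of Pannek, Michael and Gerdts (2013), with chassis position $x_c$, wheel position $x_w$ and tire damping $d_w>0$. On a flat road, its mechanical energy has derivative $-u(\dot x_c-\dot x_w)^2-d_w\dot x_w^2$. This vanishes throughout a sampling interval only at the equilibrium. By compactness, the sampled modes for $u\in[0.5,3]$ are uniform contractions in the energy norm. As in Theorem 10(i), bounded road forcing gives a state bound independent of horizon and update.

In the remaining examples, $\Delta=1$ and $\ell=|x-r|^2$.

**The borderline case.** Consider a scalar plant with modes $1/2$ and $A>1/2$, and a keep-or-reoptimize update. The radius is bounded for $A<1$ and has order $\sqrt N$ for $A>1$. For $A=1$ it tends to infinity, but we now show that $R_N=O(N^{4/9})$. Theorem 13 therefore does not extend to $\rho=1$.

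By Theorem 6, all measured and predicted states have modulus at most $C\sqrt N$. Permanent halving shows that $V_N\le CN$ at these states. Suppose a minimizer at such a state, with $S=|x_0|\ge N^{4/9}$, starts with the factor $1$. Let $\pi_k$, $k<N$, be the product of its first $k$ factors, so that $|x_k-r_k|\ge\pi_kS-k-1$.

For $h=\lceil N^{1/3}\rceil$, the first $h$ stage costs give $\pi_hS\le CN^{1/3}$. For large $N$, the first halving thus occurs at a time $j$ with $1\le j<h$, and
$$\|\pi\|_2^2\le h+N\pi_h^2\le CN^{5/3}/S^2 .$$
Exchange the controls at times $j-1$ and $j$. This saves at least $S^2/2$ at stage $j$ and changes each later state $x_k$ by at most $\pi_k$. The later costs increase by at most $C\sqrt N\|\pi\|_2\le CN^{4/3}/S$. Optimality forces $S\le CN^{4/9}$.

Measured and predicted states differ by at most two. The applied factor is therefore $1/2$ outside a ball of radius $CN^{4/9}$, which proves the claim.

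**Singular modes.** Invertibility cannot be dropped. Take the scalar modes $0$ and $2$, so that $\rho=2$, and let $N\ge2$ and $|x_0|>3$. Every state produced by an initial run of factors $2$ has stage cost above four. Replacing this run by zeros lowers these costs to at most four and leaves the later states unchanged. Hence every minimizer starts with $0$, and $R_N\le11$ for every keep-or-reoptimize update.

**Continuous controls.** Growth of order $\sqrt N$ also occurs for a bilinear plant with box constraints. Let $U=[0,1]^2$, denote components by superscripts, and set
$$f(x,u,p)=(2u^1x^1,\ 4u^1x^2,\ u^2x^3+x^1)+d .$$
Assumption 1 holds, since $u=0$ reaches the origin in two steps when $d=0$. We use an exact preview and any consistent update.

Let $N$ be large and $K$ maximal with $4^K\le N/20$. One disturbance moves the origin to $2^{-K}(1,1,0)$. Restart the clock there and keep $d=0$, $r=(0,0,1)$. Every trajectory satisfies
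$$0\le x^1_k\le2^{k-K},\qquad x^2_k=2^kx^1_k,\qquad 0\le x^3_k\le\sum_{j<k}x^1_j .$$
Apply $(1,0)$ for $K$ steps, then $(0,0)$ once, and then $(0,1)$. This reaches $r$ and stays there, at total cost at most $2\cdot4^K$.

From any state, the constant control $(0,1)$ keeps all later stage costs at most twice the current one. The cost $T_j$ of the last $j$ stages of a minimizer thus obeys $T_j\le2j(T_j-T_{j-1})$. Since $(1-\frac1{2j})^2\le\frac j{j+1}$, we get $T_1\le\sqrt{2/(N+1)}\,T_N$. Extending a minimizer by one stage therefore costs at most $2T_1\le3T_N/\sqrt N$.

Now follow the closed loop for $2K$ steps and then a minimizer. The total cost is at most
$$(1+3/\sqrt N)^{2K}\cdot2\cdot4^K\le4^{K+1}<N/4 .$$
Some $x^3_k$ must then exceed $1/2$, and so $\sum_jx^1_j>1/2$. The indices $j\le K-4$ contribute at most $1/8$. So do the indices $j>2K$, because $x^1_j=2^{-j}x^2_j\le2^{K+1-j}$. Hence
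$$\sum_{j=K-3}^{2K}2^{-j}x^2_j>1/4,$$
and some closed loop state has $x^2_j>2^{K-6}\ge c\sqrt N$.

## 6. Conclusions and Outlook

A long horizon secures nominal stability, but it also lets a bounded preview offer a reward that grows with $N$. For the switched plants of Assumption 8 and consistent updates, this reward can make arbitrarily large excursions optimal, unless the plant is stable under arbitrary switching. For $\rho>1$ and keep-or-reoptimize updates, the excursions reach the largest order that Theorem 6 permits. Damping the preview with any exponent above $1/2$ removes the growth.

Our lower bounds are worst case statements, and those of Section 4 use both components of the preview. It remains open what happens under independent sensor noise or with a preview of the disturbance alone. The exact rates for $\rho=1$ and for the damping exponent $\alpha=1/2$ are also open.
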